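# The Leading Constant in Entropy Number Bounds for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Williamson, Smola and Schölkopf bounded the entropy numbers of a kernel machine on $m$ sample points in terms of the eigenvalues of the kernel. We replace their theorem by an explicit bound whose leading constant is within 3% of the best possible for every eigenvalue sequence. For exponentially or stretched-exponentially decaying eigenvalues, and for flat spectra at high enough resolution, the leading constant is exact. The bound holds for all sample sizes. The tightness statements hold when $1\ll\ln(m/d)\ll d$, where $d$ is an effective dimension. In the same regime we show that the best constant in the Maurey–Carl inequality for operators from a Hilbert space into $\ell_\infty^m$ lies between $0.606$ and $0.625$. The proofs rest on a covering inequality for Gaussian measures. One form of the bound needs no assumption on the eigenfunctions.

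**Index terms:** entropy numbers, covering numbers, support vector machines, Gaussian channels, reverse hypercontractivity.

## 1 Introduction

In this paper we determine, almost exactly, how large the covering numbers of a kernel machine can be when the spectrum of its kernel is given. The hypotheses of a Support Vector (SV) machine are linear functionals of norm at most $R_{\mathbf w}$ on a feature space. Evaluating them at $m$ points defines an operator $T:\ell_2\to\ell_\infty^m$. Its entropy numbers $\epsilon_n(T)$ are the quantities needed in uniform convergence bounds.

**Bounds by factorization.** Suppose the kernel has eigenvalues $\lambda_j$ and eigenfunctions bounded by $C_k$. The main theorem of Williamson, Smola and Schölkopf [22, Theorem 10] factors $T$ through a diagonal operator $A$ and gives

$$\epsilon_{nt}(T)\le 6cR_{\mathbf w}\sqrt{\frac{\log_2(1+m/\log_2 n)}{\log_2 n}}\;\epsilon_t(A).\tag{1}$$

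Here $c$ is the constant in the Maurey–Carl inequality [6], for which [22] quotes the value $5.3771$. Estimating $\epsilon_t(A)$ through the eigenvalues costs a further factor 6, by a theorem of Gordon, König and Schütt [9]. Guo, Bartlett, Shawe-Taylor and Williamson [11] later found the best $A$ for this estimate. Such bounds are meant to be evaluated numerically for model selection, so their constants matter.

**The leading constant.** Let $\varphi(u)=u/e$ for $u\le e$ and $\varphi(u)=\ln u$ for $u\ge e$. Define $\rho$ and $d$ by

$$\sum_j\varphi(\rho\lambda_j)=2\ln n,\qquad d=\sum_j\min\{1,\rho\lambda_j/e\}.\tag{2}$$

We show that when $1\ll\ln(m/d)\ll d$, the largest possible value of $\epsilon_n(T)/(R_{\mathbf w}C_k)$ lies between $1-o(1)$ and $1.03$ times

$$\sqrt{2\ln(m/d)/\rho}.$$

No regularity of the eigenvalues is assumed. If they decay rapidly, the ratio tends to 1, and the worst case is asymptotic to

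$$\sqrt{2\ln(m/d)}\;\sup_j n^{-1/j}(\lambda_1\cdots\lambda_j)^{1/2j}.$$

For general spectra we do not close the remaining gap of 3%.

### 1.1 Outline of the paper

Section 2 fixes notation. Section 3 explains the method and reviews earlier work. Section 4 proves the covering inequality. Section 5 contains the main results: a non-asymptotic upper bound (Theorem 7), a version for arbitrary kernels (Corollary 9), and the tightness statement (Theorem 10). Section 6 treats particular rates of decay, and Section 7 describes how to use the bound. The lower bound and the calculations for Section 6 are in the appendices.

## 2 Definitions and Notation

We write $|\cdot|$ for the Euclidean norm, $U$ for the closed unit ball of $\ell_2$, and $\omega_N$ for the volume of the unit ball of $\mathbb R^N$. A *cube of radius* $\epsilon$ is a closed ball in $\ell_\infty^m$, with arbitrary centre.

For an operator $S:\ell_2\to\ell_\infty^m$, the *covering number* $\mathcal N(\epsilon,S)$ is the least number of cubes of radius $\epsilon$ that cover $S(U)$. The *entropy numbers* are

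$$\epsilon_n(S)=\inf\{\epsilon>0:\mathcal N(\epsilon,S)\le n\}.$$

A *spectrum* is a nonzero, nonincreasing, summable sequence $\lambda=(\lambda_j)$ of nonnegative numbers. Except in Section 5.3, we work in the setting of [22]. The kernel has a pointwise Mercer expansion

$$k(\mathbf x,\mathbf y)=\sum_j\lambda_j\psi_j(\mathbf x)\psi_j(\mathbf y),\qquad |\psi_j(\mathbf x)|\le C_k,\tag{3}$$

and the feature map is $\Phi(\mathbf x)=(\sqrt{\lambda_j}\psi_j(\mathbf x))_j$. A sample $\mathbf x_1,\dots,\mathbf x_m$ defines

$$Tw=R_{\mathbf w}\big(\langle\Phi(\mathbf x_i),w\rangle\big)_{i\le m}.$$

The *worst-case entropy number* is

$$\epsilon_n^*(\lambda,m)=\sup\frac{\epsilon_n(T)}{R_{\mathbf w}C_k},$$

where the supremum is over all kernels (3) with spectrum $\lambda$ and all samples of size $m$. It is the best bound that can be stated in terms of the data used in (1).

For $a\ge e$ put

$$\varphi_a(u)=\begin{cases}u/a+\ln(a/e),&u\le a,\\ \ln u,&u\ge a.\end{cases}$$

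This function is concave and continuously differentiable, and $\varphi=\varphi_e$. We also put

$$\vartheta=0.39\,e,\qquad \chi(u)=\min\{\varphi(\vartheta u),\varphi_4(u)\}.\tag{4}$$

Then $\sqrt\vartheta<1.03$, and $\chi(u)=\varphi(u)=\ln u$ for $u\ge4$.

The letter $G$ denotes a standard Gaussian vector, independent of the other random vectors from which expressions are built. For a random vector $Y$, we write $D(Y)$ for the relative entropy of its law with respect to the law of $G$. We call $Y$ *$\Sigma$-subgaussian* if $\mathbf Ee^{\langle\theta,Y\rangle}\le e^{\langle\Sigma\theta,\theta\rangle/2}$ for all $\theta$.

## 3 Gaussian Methods for Entropy Numbers

The factorization in (1) divides the available number of centres between two covering problems and solves them separately. To retain the constant, we treat them together.

A Gaussian vector in $\mathbb R^m$ whose coordinates have variance $1/\rho$ typically has $o(d)$ coordinates larger than $(1+o(1))\sqrt{2\ln(m/d)/\rho}$. So few exceptions are cheap to describe. It therefore suffices to approximate a weight vector so that the *error* is subgaussian.

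We do this in three steps. First, any distribution of weight vectors becomes subgaussian after it is multiplied by a Gaussian weight and centred at the best point. Second, we split a weight vector $2X$ as $(X-G)+(X+G)$ and describe the first half. The two halves have the same law, and the cost is $\frac12\mathbf E|X|^2-D(X+G)$. Thus any departure of the remainder $X+G$ from the standard Gaussian law is refunded. Third, we spend the refund on moving the remainder towards that law.

We end this section with some historical remarks. Bounds for operators into $\ell_\infty^m$ go back to Maurey, Carl [6], and Carl and Pajor [7]. Versions with explicit constants appear in [23, 24]. The use of shifted Gaussian measures to bound covering numbers is classical; see the proof of the dual Sudakov inequality in [15], and Kuelbs and Li [13]. Mendelson and Neeman [18] and Takhanov [21] applied such Gaussian estimates to kernel classes. Sup-norm bounds specific to the Gaussian kernel are in [14, 20]. Sharp constants are known for ellipsoids covered in Euclidean and other sequence norms [1, 8], where no sample is involved. We know of no earlier determination of the leading constant for $\epsilon_n^*$, or for the Maurey–Carl inequality.

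Several ingredients of our proofs are borrowed. Theorem 5 is, in dual form, a bound on a functional covering number in the sense of Artstein-Avidan and Slomka [2]. The differentiation in Lemma 4 is the usual one behind Borell's variational formula [5]. The passage to an actual cover is the greedy argument of Lovász [17], used for geometric coverings by Naszódi [19]. The lower bound uses the volume of a random polytope. For random signs this volume is known up to a constant in the volume radius [16], and sharp asymptotics for the mean width of random polyhedra are in [3].

## 4 A Covering Inequality

### 4.1 Basic Tools

We use the chain rule for relative entropy and the Gibbs inequality

$$\ln\int e^f\,d\mu\ge\int f\,d\nu-\mathrm{KL}(\nu\|\mu)$$

for probability measures $\mu,\nu$. We also need two published results.

**Theorem 1 (Borell [4])** *Let $f>0$ on $\mathbb R^N$ with $\mathbf E|\ln f(G)|<\infty$, and let $\bar f(y)=\mathbf Ef((y+G)/\sqrt2)$. Then*

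$$\mathbf E[1/\bar f(G)]\le\exp(-\mathbf E\ln f(G)).$$

This is reverse hypercontractivity with exponents $0$ and $-1$. The case of unbounded $f$ follows from that of bounded $f$ by truncation.

**Theorem 2 (Guo, Shamai and Verdú [10])** *Let $\mathbf E|X|^2<\infty$ and $q(s)=\mathbf E\big|\mathbf E[X\mid\sqrt sX+G]\big|^2$. Then the mutual information satisfies*

$$I(X;X+G)=\frac12\int_0^1\big(\mathbf E|X|^2-q(s)\big)\,ds.$$

The function $q$ is nondecreasing, since an observation with smaller $s$ can be simulated from one with larger $s$. The relative entropy of $N(x,I)$ with respect to $N(0,I)$ is $|x|^2/2$. Hence

$$I(X;X+G)=\tfrac12\mathbf E|X|^2-D(X+G),\qquad D(X+G)=\tfrac12\int_0^1q(s)\,ds.\tag{5}$$

For a Lipschitz function $F$ on $\mathbb R^N$ and $v\ge0$, define

$$F_v(y)=-\ln\mathbf Ee^{-F(y+\sqrt vG)}.$$

The function $F_v$ is Lipschitz with the same constant, and $F_v\to F$ uniformly as $v\to0$. For $v>0$ it is smooth, its second derivatives are bounded locally uniformly in $v$, and the heat equation gives

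$$\partial_vF_v=\tfrac12\Delta F_v-\tfrac12|\nabla F_v|^2.\tag{6}$$

### 4.2 Moving Towards the Gaussian Law

The first lemma leads to an exactly Gaussian error, at a cost proportional to the dimension.

**Lemma 3** *For Lipschitz $F$ on $\mathbb R^r$,*

$$\ln\mathbf Ee^{F_1(G)}\le\mathbf EF(G)+\tfrac r2\ln(4/e).$$

**Proof** Let $f(y)=e^{-F(y)+|y|^2/2}$. Completing the square gives

$$e^{-F_1(x)}=2^{-r/2}e^{-|x|^2/4}\,\bar f(x/\sqrt2).$$

The substitution $x=\sqrt2y$ then yields $\mathbf Ee^{F_1(G)}=2^r\,\mathbf E[1/\bar f(G)]$. By Theorem 1 this is at most $2^re^{\mathbf EF(G)-r/2}$. ∎

The second lemma goes only part of the way, but its cost does not depend on the dimension.

**Lemma 4** *For Lipschitz $F$ and a random vector $X$ with finitely many values,*

$$\mathbf EF_{1/3}(X+G)-D(X+G)\le\mathbf EF\Big(\tfrac{19}{40}X+\sqrt{\tfrac43}\,G\Big).$$

**Proof** Let $a=63/40$. For $1\le t\le4/3$ put

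$$b(t)=1-a(t-1),\quad V_t=b(t)X+\sqrt t\,G,\quad s(t)=b(t)^2/t,\quad \Psi(t)=\mathbf EF_{4/3-t}(V_t).$$

Since $b(4/3)=19/40$, the claim is that $\Psi(1)-\Psi(4/3)\le D(X+G)$.

The function $\Psi$ is continuous. For $t<4/3$, differentiate it using (6) and Gaussian integration by parts. The Laplacians cancel. With $g=\nabla F_{4/3-t}(V_t)$ we obtain

$$\Psi'(t)=\tfrac12\mathbf E|g|^2-a\,\mathbf E\big\langle g,\mathbf E[X\mid V_t]\big\rangle\ge-\tfrac{a^2}2\,q(s(t)).$$

The function $s(t)+a^2(t-1)$ is convex. It equals 1 at $t=1$, and at $t=4/3$ it equals

$$\tfrac34\big(\tfrac{19}{40}\big)^2+\tfrac13\big(\tfrac{63}{40}\big)^2=\tfrac{255}{256}<1.$$

So $s(t)\le1-a^2(t-1)$ throughout. Since $q$ is nonnegative and nondecreasing,

$$\Psi(1)-\Psi(4/3)\le\frac{a^2}2\int_1^{4/3}q\big(1-a^2(t-1)\big)\,dt\le\frac12\int_0^1q(s)\,ds.$$

By (5) the right side is $D(X+G)$. ∎

### 4.3 The Inequality

**Theorem 5 (Covering inequality)** *Let $0\le r\le N$. Let $\Sigma$ be the diagonal $N\times N$ matrix whose first $r$ diagonal entries are $1$ and whose others are $1.56$. Let $h$ be a nonzero positive measure on $\mathbb R^N$ with finite support. Then there is a $\Sigma$-subgaussian vector $Y$ such that, for every Lipschitz $F$,*

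$$\sup_z\int e^{-F(y-z)}\,dh(y)\ \ge\ \Big(\frac e4\Big)^{r/2}e^{-\mathbf EF(Y)}\,\sup_z\int e^{-|y-z|^2/8}\,dh(y).\tag{7}$$

**Proof** Write $M$ for the left side. Write vectors as $y=(y',y'')\in\mathbb R^r\times\mathbb R^{N-r}$.

*Centring.* The supremum on the right is attained. After translating and rescaling $h$, we may assume that it is attained at $0$ and equals $1$. Let $W$ have the law $e^{-|y|^2/8}dh(y)$, and put $X=W/2$. Comparing $z=2\theta$ with $z=0$ gives

$$\mathbf Ee^{\langle\theta,X\rangle-|\theta|^2/2}\le1.$$

So $X$ is $I$-subgaussian. Since $(19/40)^2+4/3<1.56$, the vector

$$Y=\Big(G',\ \tfrac{19}{40}X''+\sqrt{\tfrac43}\,G''\Big)$$

is $\Sigma$-subgaussian.

*Splitting.* Smooth $F$ in the two blocks in turn:

$$F^\flat(y',\cdot)=\big(F(y',\cdot)\big)_{1/3},\qquad \tilde F(\cdot,y'')=\big(F^\flat(\cdot,y'')\big)_1.$$

Both functions are Lipschitz, and $e^{-\tilde F}$ is an average of translates of $e^{-F}$. Hence, for every $z$,

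$$M\ge\int e^{-\tilde F(y-z)}\,dh(y)=\mathbf E\exp\big(\tfrac12|X|^2-\tilde F(W-z)\big).$$

Put $Z=X-G$ and $V=X+G=W-Z$. Apply the Gibbs inequality with the conditional law of $W$ given $Z=z$, and average over $z$. By (5),

$$\ln M\ge\tfrac12\mathbf E|X|^2-\mathbf E\tilde F(V)-I(X;Z)=D(V)-\mathbf E\tilde F(V).\tag{8}$$

*Moving the remainder.* For fixed $y''$, the Gibbs inequality and Lemma 3 give

$$\mathbf E[\tilde F(V)\mid V''=y'']-D(V'\mid V''=y'')\le\ln\mathbf Ee^{\tilde F(G',y'')}\le\mathbf EF^\flat(G',y'')+\tfrac r2\ln\tfrac4e.$$

Average over $y''$ and use the chain rule. Since $G'$ is independent of $V''$, we get

$$\mathbf E\tilde F(V)-D(V)\le\mathbf EF^\flat(G',V'')-D(V'')+\tfrac r2\ln\tfrac4e.$$

By Lemma 4, applied for each value of $G'$, the right side is at most $\mathbf EF(Y)+\frac r2\ln\frac4e$. Together with (8) this proves (7). ∎

## 5 Entropy Numbers for Kernel Machines

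### 5.1 Scaling and Covers by Cubes

We now turn Theorem 5 into a bound on covering numbers. The numbers $\gamma_j$ below take the place of the scaling operator in [22]. For $L\ge1$ write

$$\mathcal R(m,L)=6mLe^{-L}+2\ln(2m).$$

**Proposition 6** *Let $x_1,\dots,x_m\in\ell_2$ and $Sw=(\langle x_i,w\rangle)_{i\le m}$. Let $J\subset\mathbb N$ be finite, and put $c_j=1$ for $j\in J$ and $c_j=1.56$ otherwise. Let $\gamma_j\in(0,1]$, with $\gamma_j=1$ for all but finitely many $j$. Suppose that $\kappa,\rho>0$ satisfy*

$$\sum_jc_j\gamma_jx_{ij}^2\le4\kappa/\rho\qquad(i=1,\dots,m).\tag{9}$$

*Put $H=\frac\kappa2+\frac{|J|}2\ln\frac4e+\frac12\sum_j\ln\frac1{\gamma_j}$. Then for all $L\ge1$,*

$$\ln\mathcal N\Big(\big(1+\tfrac1m\big)\sqrt{2L/\rho},\,S\Big)\le H+\mathcal R(m,L).$$

**Proof** All but finitely many coordinates have the same pair $(c_j,\gamma_j)$. After an orthogonal transformation of these coordinates, we may assume that all $x_i$ lie in some $\mathbb R^N$ which includes the exceptional coordinates. Put

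$$\epsilon=\sqrt{2L/\rho},\qquad t=\sqrt{2L\rho},\qquad p=\exp(-H-6mLe^{-L}).$$

*Claim. For every finite nonempty $K\subset S(U)$, some cube of radius $\epsilon$ contains at least $p|K|$ points of $K$.*

For each point of $K$ choose a preimage $w$ in the unit ball of $\mathbb R^N$. Let $B=\operatorname{diag}(2\sqrt{\kappa/\gamma_j})$, and let $h$ be the uniform probability measure on the points $y=Bw$. Averaging over independent $z_j\sim N(0,4/\gamma_j-4)$ gives

$$\sup_z\int e^{-|y-z|^2/8}\,dh\ge\int\prod_j\sqrt{\gamma_j}\,e^{-\gamma_jy_j^2/8}\,dh\ge e^{-\kappa/2}\prod_j\sqrt{\gamma_j}.\tag{10}$$

Let $f_i(y)=\langle B^{-1}x_i,y\rangle$, and define the Lipschitz function

$$F(y)=L\sum_{i=1}^m\big(1+t(|f_i(y)|-\epsilon)\big)_+.$$

Let $Y$ be $\operatorname{diag}(c_j)$-subgaussian. By (9), $\mathbf Ee^{\pm tf_i(Y)}\le e^{t^2/2\rho}=e^L$. Since $(1+s)_+\le e^s$ and $t\epsilon=2L$, we have $\mathbf EF(Y)\le2mLe^{-L}$. Theorem 5 and (10) therefore give

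$$\sup_z\int e^{-F(y-z)}\,dh\ge\exp(-H-2mLe^{-L}).\tag{11}$$

Given $y$, let $\zeta_i$ be an integer nearest to $f_i(y)/2\epsilon$. If $\zeta_i\ne0$, then $|f_i(y)|-\epsilon\ge2\epsilon(|\zeta_i|-1)$, and so

$$1+t(|f_i(y)|-\epsilon)\ge1+4L(|\zeta_i|-1)\ge|\zeta_i|.$$

It follows that

$$e^{-F(y)}\le\sum_{\zeta\in\mathbb Z^m}e^{-L\|\zeta\|_1}\,\mathbf 1\big\{\|f(y)-2\epsilon\zeta\|_\infty\le\epsilon\big\}.$$

The coefficients sum to $(1+2/(e^L-1))^m\le\exp(4me^{-L})$. So the left side of (11) is at most $\exp(4me^{-L})$ times the largest fraction of $K$ that lies in one cube. As $L\ge1$, the claim follows.

*The cover.* Divide $\mathbb R^m$ into half-open grid cells of side $\epsilon/m$. Let $K$ contain one point of $S(U)$ from each cell that meets $S(U)$. A cube of radius $\epsilon$ contains at most $Q=(2m+1)^m$ points of $K$. By the claim, $|K|\le Q/p$.

Apply the claim repeatedly to the points of $K$ not yet covered. After $\lceil p^{-1}\ln Q\rceil$ rounds at most $|K|/Q\le1/p$ points remain, and we cover these one by one. This uses at most $(2+\ln Q)/p\le4m^2/p$ cubes. When their radius is increased by $\epsilon/m$, they cover $S(U)$. ∎

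### 5.2 Entropy Numbers

**Theorem 7 (Bounds for SV classes)** *Let $k$ satisfy (3), and let $\chi$ be given by (4). For every sample of size $m$, every $\rho>0$ and every $L\ge1$,*

$$\ln\mathcal N\Big(\big(1+\tfrac1m\big)R_{\mathbf w}C_k\sqrt{2L/\rho},\ T\Big)\le\frac12\sum_j\chi(\rho\lambda_j)+\mathcal R(m,L).\tag{12}$$

*In particular, $\epsilon_n(T)\le(1+\frac1m)R_{\mathbf w}C_k\sqrt{2L/\rho}$ whenever the right side is at most $\ln n$.*

**Proof** By homogeneity it suffices to treat the vectors $x_i=\Phi(\mathbf x_i)/C_k$, which satisfy $x_{ij}^2\le\lambda_j$. Put $u_j=\rho\lambda_j$ and

$$J=\{j:\varphi_4(u_j)<\varphi(\vartheta u_j)\}.$$

This set is finite, because $u_j\to0$ and $\varphi_4(u_j)\ge\ln(4/e)>0$. With $c_j$ as in Proposition 6, choose

$$\gamma_j=\min\Big\{1,\frac4{c_ju_j}\Big\},\qquad\kappa=\frac14\sum_jc_j\gamma_ju_j.$$

Then (9) holds. An index $j\in J$ contributes to $2H$ the amount

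$$\gamma_ju_j/4+\ln(4/e)-\ln\gamma_j=\varphi_4(u_j).$$

An index $j\notin J$ contributes

$$0.39\,\gamma_ju_j-\ln\gamma_j=\varphi(\vartheta u_j).$$

Hence $2H=\sum_j\chi(u_j)$, and Proposition 6 gives (12). ∎

**Remark 8** The weight $c_j\gamma_j$ depends only on $\lambda_j$. So it is enough that the *mean* of $\psi_j(\mathbf x)^2$ over each eigenspace be at most $C_k^2$. For the $v$-periodic convolution kernels of [22, Lemma 12], this allows $C_k^2=1/v$ in place of $2/v$.

### 5.3 Empirical Bounds

Mercer kernels need not have uniformly bounded eigenfunctions [25]. The next result applies to every positive semidefinite kernel, with any feature map $\Phi$. For a probability vector $\nu=(\nu_1,\dots,\nu_m)$, let $\lambda_j(\nu)$ be the eigenvalues of the weighted Gram matrix $\big(\sqrt{\nu_i\nu_l}\,k(\mathbf x_i,\mathbf x_l)\big)_{i,l}$.

**Corollary 9 (Arbitrary kernels)** *For every kernel, every sample, every $\rho>0$ and every $L\ge1$,*

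$$\ln\mathcal N\Big(\big(1+\tfrac1m\big)R_{\mathbf w}\sqrt{2L/\rho},\ T\Big)\le\frac12\max_\nu\sum_j\varphi\big(\vartheta\rho\lambda_j(\nu)\big)+\mathcal R(m,L).$$

**Proof** We use the optimality argument of Kiefer and Wolfowitz [12]. Let $x_i=\Phi(\mathbf x_i)$, and let $C_\nu=\sum_i\nu_ix_ix_i^\top$ act on the span of these vectors. Its nonzero eigenvalues are the nonzero $\lambda_j(\nu)$.

Let $\nu$ maximize $\operatorname{tr}\varphi(\vartheta\rho C_\nu)$, and work in an eigenbasis of $C_\nu$. Put

$$\gamma_j=e\,\varphi'(\vartheta\rho\lambda_j(\nu))=\min\{1,\,1/(0.39\rho\lambda_j(\nu))\}.$$

The derivative of the trace in the direction of the $i$th vertex of the simplex is nonpositive. This says that

$$\sum_j\gamma_jx_{ij}^2\le\sum_j\gamma_j\lambda_j(\nu).$$

So (9) holds with $J=\emptyset$ and $\kappa=0.39\rho\sum_j\gamma_j\lambda_j(\nu)$, the case $\kappa=0$ being trivial. As in Theorem 7, $2H=\sum_j\varphi(\vartheta\rho\lambda_j(\nu))$. ∎

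### 5.4 Tightness

In the next theorem the spectrum may vary together with $m$ and $n$.

**Theorem 10 (The leading constant)** *Consider a sequence of triples $(\lambda,m,n)$ with $n\ge2$. Define $\rho$ and $d$ by (2), and put $L=\ln(m/d)$. Suppose that $L\to\infty$ and $L/d\to0$.*

1. *We have*
$$1-o(1)\le\frac{\epsilon_n^*(\lambda,m)}{\sqrt{2L/\rho}}\le\sqrt\vartheta+o(1),\qquad\sqrt\vartheta<1.03.$$

2. *If also $\sum_{j:\,\rho\lambda_j<4}\rho\lambda_j=o(d)$, then*
$$\epsilon_n^*(\lambda,m)\sim\sqrt{2L/\rho}\sim\sqrt{2L}\,\sup_jn^{-1/j}(\lambda_1\cdots\lambda_j)^{1/2j}.$$

**Proof** The lower bound in part 1 is proved in Appendix A.

For the upper bounds put $u_j=\rho\lambda_j$, fix $\delta\in(0,1)$, and let $L'=L+2\ln L$. Then $L'\sim L$ and

$$\mathcal R(m,L')=6dL'/L^2+2L+2\ln(2d)=o(d).$$

For part 1, apply Theorem 7 with $L'$ and $\rho'=(1-\delta)\rho/\vartheta$. By concavity,

$$\chi(\rho'\lambda_j)\le\varphi((1-\delta)u_j)\le\varphi(u_j)-\delta\min\{1,u_j/e\}.$$

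So the right side of (12) is at most $\ln n-\delta d/2+o(d)$, which is eventually below $\ln n$. Now let $\delta\to0$.

For part 2, let $r$ be the number of $j$ with $u_j\ge4$. The extra hypothesis gives

$$r=d-o(d),\qquad\sum_{j\le r}\ln u_j=2\ln n-o(d).\tag{13}$$

Take $\rho'=(1-\delta)\rho$. For $j\le r$, concavity of $\varphi_4$ gives $\chi(\rho'\lambda_j)\le\ln u_j-\delta$. For $j>r$ we have $\chi(\rho'\lambda_j)\le0.39u_j$, and these terms sum to $o(d)$. Again the right side of (12) is eventually below $\ln n$. With the lower bound of part 1, this proves the first equivalence.

Finally, $\sum_{i\le j}\ln u_i\le\sum_i\varphi(u_i)=2\ln n$ for every $j$. Hence $n^{-1/j}(\lambda_1\cdots\lambda_j)^{1/2j}\le\rho^{-1/2}$. By (13), the term $j=r$ is $(1-o(1))\rho^{-1/2}$. ∎

The same results locate the constant $c$ in (1), in this regime.

**Corollary 11 (The Maurey–Carl constant)** *Every $S:\ell_2\to\ell_\infty^m$ with $\|S\|\le1$ satisfies, for all $\epsilon>0$ and $L\ge1$,*

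$$\ln\mathcal N\big((1+\tfrac1m)\epsilon,S\big)\le0.39\,L/\epsilon^2+\mathcal R(m,L).$$

*If $\ell=\ln(m/\ln n)\to\infty$ and $\ell=o(\ln n)$, then*

$$e^{-1/2}-o(1)\le\sqrt{\frac{\ln n}\ell}\,\sup_{\|S\|\le1}\epsilon_n(S)\le\sqrt{0.39}+o(1).$$

*The two constants are $0.6065\ldots$ and $0.6244\ldots$.*

**Proof** The first statement is Proposition 6 with $J=\emptyset$, $\gamma_j=1$, $\rho=2L/\epsilon^2$ and $\kappa=0.39\rho$. Taking $L=\ell+2\ln\ell$ makes $\mathcal R(m,L)=o(\ln n)$ and gives the asymptotic upper bound.

For the lower bound, apply Theorem 10 to the spectrum consisting of $N\ge2\ln n$ eigenvalues equal to $1/N$. Then $\rho=2e\ln n$, $d=2\ln n$, and $\|T\|\le R_{\mathbf w}C_k$. ∎

## 6 Covering Numbers for Given Decay Rates

We evaluate Theorem 10 for the rates of decay considered in [22, Sections 7 and 8], and for flat spectra. The proofs are in Appendix B.

**Proposition 12 (Polynomial decay)** *Let $\lambda_j=\beta^2j^{-(\alpha+1)}$ with $\alpha,\beta>0$ fixed. Suppose $\ell=\ln(m/\ln n)\to\infty$ and $\ell=o(\ln n)$. Then $\epsilon_n^*(\lambda,m)$ eventually lies between $1-o(1)$ and $1.03$ times*

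$$\beta\sqrt{\frac{2\ell}e}\left(\frac{(\alpha+1)^2}{2\alpha\ln n}\right)^{(\alpha+1)/2}.$$

**Proposition 13 (Exponential–polynomial decay)** *Fix a spectrum with $\ln(1/\lambda_j)\sim\alpha j^p$, where $\alpha,p>0$, and put $r_n=(\ln n)^{1/(p+1)}$. Suppose $\ell=\ln(m/r_n)\to\infty$ and $\ell=o(r_n)$. Then*

$$\epsilon_n^*(\lambda,m)\sim\sqrt{2\ell}\,\sup_jn^{-1/j}(\lambda_1\cdots\lambda_j)^{1/2j}.$$

*For $\lambda_j=\beta^2e^{-\alpha(j-1)}$ this reads $\epsilon_n^*(\lambda,m)\sim\beta\sqrt{2\ell}\,\exp\big(\alpha/4-\sqrt{\alpha\ln n}\big)$.*

The spectrum of a periodized Gaussian kernel in $N$ input dimensions is of this type, with $p=2/N$.

**Proposition 14 (Flat spectrum)** *Let $\lambda_1=\dots=\lambda_N=1$, with all other eigenvalues zero. Suppose $\ell=\ln(m/N)\to\infty$, $\ell=o(N)$ and $n\ge2^N$. Then $\epsilon_n^*(\lambda,m)\sim\sqrt{2\ell}\,n^{-1/N}$.*

## 7 Conclusions

When $1\ll\ln(m/d)\ll d$, no bound on $\epsilon_n(T)$ in terms of $\lambda$, $C_k$, $R_{\mathbf w}$ and $m$ can asymptotically improve on Theorem 7 by more than 3%. For the spectra of Propositions 13 and 14, none can improve on its leading term at all. These statements concern the worst kernel with a given spectrum. A particular kernel may have smaller entropy numbers.

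### 7.1 How to Use the Bound

**Fix the scale.** For a desired radius $\epsilon$ and any $L\ge1$, set $\rho=2L(1+\frac1m)^2R_{\mathbf w}^2C_k^2/\epsilon^2$.

**Evaluate.** Compute the right side of (12) and minimize it over the single variable $L$.

**If $C_k$ is unknown or infinite,** use Corollary 9, which needs only the Gram matrix of the sample.

**Bound the generalization error.** The offset, the loss function and the uniform convergence step are handled as in [22, Sections 4 and 9.1].

### 7.2 Future Work

We conjecture that the ratio in Theorem 10 tends to 1 for every spectrum. This would follow if $1.56$ could be replaced by $4/e=1.4715\ldots$ in Theorem 5. The lower bound in Theorem 10 rules out any smaller value. The leading constant also remains open when $m/d$ is bounded, and when $\ln m$ is comparable to $d$.

## A Proof of the Lower Bound in Theorem 10

We use the kernel $k(\mathbf x,\mathbf y)=\sum_j\lambda_jx_jy_j$ on $\{-1,1\}^{\mathbb N}$ with the uniform product measure. It has spectrum $\lambda$ and $C_k=1$. Its feature vectors are all the sequences $(\pm\sqrt{\lambda_j})_j$.

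We need two facts about sums of independent variables.

- *Contraction* [15, Theorem 4.4]. If the $\sigma_l$ are independent random signs and $|a_l|\le|b_l|$, then $\Pr\{|\sum\sigma_la_l|>1\}\le2\Pr\{|\sum\sigma_lb_l|>1\}$.
- *Kolmogorov's lower bound* [15, Lemma 8.1]. For each $\delta>0$ there is $\eta>0$ with the following property. Let finitely many independent centred variables be bounded in modulus by $a$ and have total variance $b^2$. If $b\le\eta$ and $a\le\eta b^2$, then their sum exceeds 1 with probability at least $\exp(-(1+\delta)/2b^2)$.

Suppose $\{1,\dots,N\}$ is partitioned into blocks of sizes $q_b\le q$. Let $\Xi\subset\mathbb R^N$ be the set of vectors that have exactly one nonzero entry in each block $b$, equal to $\pm\sqrt{q_b}$.

**Lemma 15 (Slabs with a small intersection)** *Fix $q\in\mathbb N$ and $\delta\in(0,1)$. Suppose $\ell=\ln(m/N)\to\infty$ and $\ell=o(N)$, and put $r=(1+\delta)/\sqrt{2\ell}$. Then there are $\xi_1,\dots,\xi_m\in\Xi$ such that*

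$$P=\{y:\max_i|\langle\xi_i,y\rangle|\le1\}$$

*has volume at most $\omega_Nr^Ne^{o(N)}$.*

**Proof** We first confine $P$ to a ball. Take a Hadamard matrix whose order is at least the number of blocks and at most $2N$. For each of its rows $(\sigma_b)$ and each $a\le q$, include the vector with entry $\sigma_b\sqrt{q_b}$ at position $\min(a,q_b)$ of block $b$. Averaging the squared constraints over the rows gives $\sum_bq_by_{b,\min(a,q_b)}^2\le1$. Hence $|y|^2\le q$ on $P$.

For large $\ell$ this uses at most $2qN\le m/2$ vectors. Choose the remaining ones independently and uniformly from $\Xi$. For uniform $\xi\in\Xi$, put $p(y)=\Pr\{|\langle\xi,y\rangle|>1\}$. Let

$$s_0=\lfloor\ell/(2\ln2q)\rfloor,\qquad s=\lceil\sqrt{N\ell}\,\rceil,$$

so that eventually $1\le s_0\le s<N$. We show that

$$p(y)\ge\tfrac12e^{-\ell/(1+\delta)}\tag{14}$$

in each of two cases.

(i) *The $s_0$ largest $|y_l|$ sum to more than $q$.* Among these entries keep the largest in each block. The moduli of those kept sum to more than 1. With probability at least $(2q)^{-s_0}\ge e^{-\ell/2}$, the vector $\xi$ is nonzero at all these positions and has the signs of $y$ there. Independently, the other blocks contribute a nonnegative amount with probability at least $1/2$. This gives (14).

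(ii) *After the $s$ entries of largest modulus are deleted, $y$ still has norm greater than $r$.* Consider the vector with entries $\min(|y_l|,r/\sqrt s)$. Either $s$ of its entries equal $r/\sqrt s$, or the undeleted entries keep their moduli. In both cases its norm is at least $r$. Scale it down to a vector $\bar y$ of norm $r$.

The contributions of the blocks to $\langle\xi,\bar y\rangle$ are independent and centred. They have total variance $r^2$ and are bounded by $a=r\sqrt{q/s}$. We have $r\to0$ and $a/r^2\le\sqrt{2q\ell/s}\to0$. So Kolmogorov's bound eventually gives $p(\bar y)\ge e^{-\ell/(1+\delta)}$. Contraction, applied conditionally on the support of $\xi$, gives (14).

By (14) and Fubini's theorem, the points of $P$ of type (i) or (ii) have expected volume at most

$$\omega_Nq^{N/2}\exp\Big(-\frac N4e^{\delta\ell/(1+\delta)}\Big).$$

This is eventually at most $\omega_Nr^N$. Fix a choice of the vectors for which this volume is at most its expectation.

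Every other point has $s$ coordinates of $\ell_1$ norm at most $qs/s_0$, while its remaining coordinates have Euclidean norm at most $r$. Since $\omega_{j-1}\le\sqrt j\,\omega_j$, these points have volume at most

$$\binom Ns\frac{(2qs/s_0)^s}{s!}\,\omega_{N-s}r^{N-s}\le\omega_Nr^N\left(\frac{eN}s\cdot\frac{2eq}{s_0}\cdot\frac{\sqrt N}r\right)^s.$$

The bracket is $O(N/\ell)$, and $s/N=O(\sqrt{\ell/N})$. So the last factor is at most $e^{o(N)}$. ∎

The next lemma combines small eigenvalues into effective eigenvalues of size at least $e/\rho$. This is the origin of the linear part of $\varphi$.

**Lemma 16 (Regrouping the spectrum)** *Let $q\ge4$ be a power of two, and let $\rho,d$ be as in (2). There are an integer $N$, a partition of $\{1,\dots,N\}$ into blocks of size at most $q$, numbers $\tau_l\ge e$, and a linear map $E:\mathbb R^N\to\ell_2$ with $\|E\|\le1$, such that*

$$d-1-q-ed/q\le N\le d,\qquad\sum_l\ln\tau_l\ge2\ln n-(d-N).\tag{15}$$

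*Moreover, for every $\xi\in\Xi$ there is a feature vector $x$ with*

$$\langle x,Ey\rangle=\sum_l\xi_l\sqrt{\tau_l/\rho}\;y_l\qquad\text{for all }y.\tag{16}$$

**Proof** Let $u_j=\rho\lambda_j$. Each index with $u_j\ge1$ forms a group by itself. Collect the other indices consecutively into groups whose sums lie in $[1,2)$, and discard a remainder of sum at most 1.

For a group $\Gamma$ with sum $u_\Gamma$, let $e_\Gamma$ be the unit vector with entries $\sqrt{u_j/u_\Gamma}$ for $j\in\Gamma$. A feature vector $x$ with constant sign $\sigma_\Gamma$ on $\Gamma$ has $\langle x,e_\Gamma\rangle=\sigma_\Gamma\sqrt{u_\Gamma/\rho}$.

Let $d_0$ be the number of indices with $u_j\ge e$. Each of them gives a block of size one, with $\tau_l=u_j$. The map $E$ sends the corresponding basis vector to $e_{\{j\}}$.

The other groups have sums in $[1,e)$. The total of these sums lies between $e(d-d_0)-1$ and $e(d-d_0)$. Sort these groups by decreasing sum and cut the list into runs of $q$ groups, discarding an incomplete last run. There are at most $ed/q$ runs.

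Consider a run $b=(\Gamma_1,\dots,\Gamma_q)$ with smallest sum $v_b$. It gives a block of size $q_b=\lfloor qv_b/e\rfloor\in[1,q]$, on which we put $\tau_l=qv_b/q_b\ge e$. With a Hadamard matrix $(H_{ai})$ of order $q$, define $E$ on this block by

$$(y_a)_{a\le q_b}\mapsto\sum_{i=1}^q\sqrt{\frac{v_b}{q\,u_{\Gamma_i}}}\Big(\sum_ay_aH_{ai}\Big)e_{\Gamma_i}.$$

This is a contraction, and different blocks have orthogonal ranges. For the signs $\sigma_{\Gamma_i}=\pm H_{ai}$, the inner product of $x$ with the image is

$$\pm\sqrt{qv_b/\rho}\;y_a=\pm\sqrt{q_b}\sqrt{\tau_l/\rho}\;y_a.$$

Signs can be chosen separately for each block, which proves (16).

The number $qv_b$ is at most the total of run $b$. It is at least the total of the next run, complete or not. Hence

$$e(d-d_0)-1-qe\le\sum_bqv_b\le e(d-d_0).$$

Rounding loses less than 1 per run, so $N=d_0+\sum_bq_b$ satisfies the first part of (15). The second part follows from $\ln\tau_l\ge1$ and

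$$2\ln n=\sum_{u_j\ge e}\ln u_j+(d-d_0).\qquad∎$$

**Proof (lower bound in Theorem 10)** Fix $q$ and $\delta$, and apply Lemma 16. Since $d\to\infty$, we have $1-e/q-o(1)\le N/d\le1$. So $\ell=\ln(m/N)=L+O(1)$, and Lemma 15 applies. Take as the sample the feature vectors that (16) assigns to $\xi_1,\dots,\xi_m$, and let $R_{\mathbf w}=1$.

Let $\mathcal E\subset\mathbb R^N$ be the ellipsoid with semi-axes $\sqrt{\tau_l/\rho}$. Then $T(U)$ contains the image of $\mathcal E$ under $y\mapsto(\langle\xi_i,y\rangle)_i$.

The preimage $C$ of a cube of radius $\epsilon$ under this map is convex and satisfies $\frac12(C-C)\subset\epsilon P$. By the Brunn–Minkowski inequality, $\operatorname{vol}C\le\epsilon^N\operatorname{vol}P$. Therefore, if $n$ such cubes cover $T(U)$,

$$\omega_N\rho^{-N/2}\,n\,e^{-(d-N)/2}\le\operatorname{vol}\mathcal E\le n\,\epsilon^N\omega_N\Big(\frac{1+\delta}{\sqrt{2\ell}}\Big)^Ne^{o(N)}.$$

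Taking $N$th roots gives

$$\liminf\frac{\epsilon_n^*(\lambda,m)}{\sqrt{2L/\rho}}\ge\frac1{1+\delta}\exp\Big(-\frac e{2(q-e)}\Big).$$

Let $\delta\to0$ and $q\to\infty$. ∎

## B Proofs of Results in Section 6

**Proof (Proposition 12)** Write $\rho\beta^2=e\,r^{\alpha+1}$, so that $\rho\lambda_j=e(r/j)^{\alpha+1}$. Then $r\to\infty$ with $n$. Comparing sums with integrals gives

$$d\sim r\Big(1+\frac1\alpha\Big),\qquad2\ln n\sim r\Big(1+(\alpha+1)+\frac1\alpha\Big)=\frac{(\alpha+1)^2}\alpha\,r.$$

Hence $L=\ell+O(1)$ and $\sqrt{2L/\rho}=\beta\sqrt{2L/e}\;r^{-(\alpha+1)/2}$. Apply part 1 of Theorem 10. ∎

**Proof (Proposition 13)** Let $r$ be the number of $j$ with $\rho\lambda_j\ge4$. Then $r\to\infty$, and $\lambda_{r+1}<4/\rho\le\lambda_r$ gives $\ln\rho\sim\alpha r^p$.

Fix $\eta>0$. The terms $\rho\lambda_j$ with $r<j\le(1+\eta)r$ sum to at most $4\eta r$. For $j>(1+\eta)r$ and $r$ large, we have $\rho\lambda_j\le e^{-cj^p}$ with some $c=c(\alpha,p,\eta)>0$. Hence $\sum_{j>r}\rho\lambda_j=o(r)$ and $d\sim r$. Also

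$$2\ln n=\sum_{j\le r}\ln(\rho\lambda_j)+o(r)\sim\frac{\alpha p}{p+1}\,r^{p+1}.$$

So $L=\ell+O(1)$, and part 2 of Theorem 10 applies.

In the geometric case the $j$th term of the supremum is $\beta\exp(-\frac{\ln n}j-\frac{\alpha(j-1)}4)$. Over the reals its maximum is at $j=2\sqrt{\ln n/\alpha}$, and rounding $j$ changes the exponent by $o(1)$. ∎

**Proof (Proposition 14)** Here $\rho=n^{2/N}\ge4$ and $d=N$. Apply part 2 of Theorem 10. ∎
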